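# Limits of robust intervals for marginal mean and subject-specific inferences in heavy-tailed functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how short confidence and prediction intervals in heavy-tailed process functional regression can be on clean data, if they must keep their level when a fixed fraction of the $M$ training curves may be arbitrary. The curves share a design of $n$ points. We prove a lower bound of a simple form: in the usual prediction variance, each variance component is divided by $\min(d,\log M)$ instead of $M$, where $d$ is its effective degrees of freedom within one curve. One interval, valid for every mixing distribution, attains the bound up to a constant. This requires a kernel known up to its amplitude, well separated variance components and a growth condition on the design. When the variance ratios are known, we also find the exact asymptotic constant for the marginal mean. As a consequence of the lower bound, a linear random effect that has a matching fixed effect prevents intervals for the marginal mean and the random effects from shrinking at all, wherever its covariate is nonzero.

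## 1 Introduction

Cao, Shi and Lee (2017) extended Gaussian process functional regression (Shi et al., 2012) to heavy-tailed process functional regression (HPFR), in which every subject has a latent scale. They gave confidence intervals for the marginal mean and bootstrap prediction intervals (PIs) for subject-specific curves. In their simulations the PIs stayed short and close to the nominal level when some curves were outliers. This raises the question of how short an interval can be if its level under contamination is to be guaranteed.

The closest earlier work is that of Luo and Gao (2024), who studied a scalar location parameter under Huber's (1964) model with an unknown contamination fraction. For normal data with known variance, the optimal length on $M$ clean observations is of order $(\log M)^{-1/2}$. For Student $t$ data, or normal data with unknown variance, it does not tend to zero. Later work treats confidence sets for a high-dimensional mean (Diakonikolas et al., 2026), restricted contamination (Wang, Chai and Gao, 2026) and missing data (Ma et al., 2026). In process regression, Wang et al. (2017) observed that a scale shared by signal and noise gives little protection when curves are long.

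The HPFR model has both heavy tails and unknown variances, so the scalar results suggest that no valid interval can shrink. In this paper we show that the answer depends on how much a *single curve* reveals about each variance component. For a common design we obtain three results.

1. A finite-sample lower bound for marginal means, random effects, conditional means and new responses. It holds in each of the four models of Cao et al., even when the degrees of freedom are known.
2. A matching upper bound, for a kernel known up to its amplitude, under a growth condition and a separation condition. The interval uses no knowledge of the mixing distribution.
3. The exact asymptotic length for the marginal mean when the variance ratios are known and $n,M\to\infty$, under a stronger growth condition. It is proportional to $\{n(1-M^{-2/n})\}^{-1/2}$.

In the last setting, about $\log M$ points per curve restore the rate for normal data with known variance, although neither the scale nor the tails are known. Two ideas are taken from Luo and Gao: hiding one model inside another by contamination, and testing with rare events. The new step is to trade a shift of the mean against each variance component, and to show that no better trade exists.

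Section 2 defines the model and the length formula. Section 3 evaluates the formula for the squared exponential kernel. Section 4 constructs the interval and states the theorems, and Section 5 discusses their scope. All proofs are in the supplementary material that follows.

## 2 Model

### 2.1 The HPFR model

Each subject is observed at the same $n\ge2$ points, and
$$
y_m\mid r_m\sim N\big(A\beta,\;r_m^{-1}\Sigma(\psi)\big),\qquad r_m\sim H,\qquad \Sigma(\psi)=\sum_{j=1}^q\psi_jG_j. \tag{1}
$$
Here $A$ is an $n\times p$ matrix of rank $p$, and the $G_j$ are known positive semidefinite matrices with positive definite sum. They represent the linear random effects, the kernel and the random error. The unknowns are $\beta\in\mathbb R^p$, $\psi\in(0,\infty)^q$ and the distribution $H$ on $(0,\infty)$. We write $P_{\beta,\psi,H}$ for the law of $y_m$.

The Gaussian (N), Student (T), slash (SL) and contaminated-normal (CN) processes have, respectively, $r=1$, $r\sim\mathrm{Gamma}(\nu/2,\nu/2)$, $r\sim\mathrm{Beta}(\nu,1)$ and a two-point law in $(0,1]$.

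Let $y$ be the curve of a further subject. The target is $T=a_0^\top\beta+\tau$. Given $r$, the vector $(y-A\beta,\tau)$ is centred normal with covariance $r^{-1}\sum_j\psi_j\widetilde G_j$, where $\widetilde G_j$ is a known positive semidefinite extension of $G_j$. This covers the marginal mean ($\tau=0$), a random effect ($a_0=0$), the conditional mean and a new response. For suitable $\lambda_\psi$ and $s_\psi$,
$$
T\mid y,r\sim N(\widehat T_{\beta,\psi},\,s_\psi^2/r),\qquad \widehat T_{\beta,\psi}=a_0^\top\beta+\lambda_\psi^\top(y-A\beta). \tag{2}
$$

### 2.2 Contamination and honest intervals

Fix $\epsilon,\alpha\in(0,1/2)$ and let $M\ge3$. Suppose that $y_1,\dots,y_M$ are drawn independently from
$$
(1-\epsilon)P_{\beta,\psi,H}+\epsilon Q,
$$
while $(y,T)$ is drawn independently from the uncontaminated model. An interval $J=J(y_1,\dots,y_M,y)$ is *honest* if $\Pr(T\in J)\ge1-\alpha$ for all $\beta,\psi,H$ and $Q$. It is *honest at $H_0$* if this is required only for $H=H_0$. Since $Q$ is arbitrary, $\epsilon$ is only an upper bound on the contamination.

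We measure the length $|J|$ under $\Pr_0$, the law of clean data from $P_0=P_{\beta_0,\psi_0,H_0}$. Put $\Sigma_0=\Sigma(\psi_0)$, $K_j=\psi_{0j}G_j$ and
$$
R_j=\Sigma_0^{-1/2}K_j\Sigma_0^{-1/2},\qquad d_j=\max(1,\operatorname{tr}R_j),\qquad \ell_j=\min(d_j,\log M).
$$
We call $d_j$ the effective degrees of freedom of component $j$. With $\lambda=\lambda_{\psi_0}$, $s=s_{\psi_0}$ and $a=a_0-A^\top\lambda$, define
$$
\Gamma=\sum_{j=1}^q\frac{K_j}{\ell_j},\qquad \omega^2=a^\top(A^\top\Gamma^{-1}A)^{-1}a. \tag{3}
$$
Section 4 shows that $s+\omega$ is always a lower bound on the order of the length, and gives conditions under which it is attained.

For comparison, take the Gaussian model with $\psi$ known. The bootstrap predictive variance of Cao et al. is then $s^2+\omega^2$ with every $\ell_j$ replaced by $M$.

## 3 An illustrative example: the squared exponential kernel

Take $n$ equally spaced points spanning $[-1,1]$ and
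$$
y_m(t)=\mu(t)+\tau_m(t)+\varepsilon_m(t),\qquad \mu(t)=f(t)^\top\beta,\qquad \tau_m(t)=w(t)b_m+\zeta_m(t).
$$
The functions $f_1,\dots,f_p$ are fixed, continuous and linearly independent, and $w$ is continuous and not identically zero. At $r_m=1$, the variances of $b_m$ and $\varepsilon_m(t)$ are $\phi_b$ and $\phi_\varepsilon$, and $\zeta_m$ has covariance $v_0\exp\{-\theta(t-t')^2/2\}$. The linear random effect $w(t)b_m$ may be omitted from the model.

We fix the parameters and a point $t\in[-1,1]$ with $f(t)\ne0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp\{-\theta(t-t')^2/2\}$, and put
$$
\ell=\min\Big(\frac{\log n}{\log\log n},\ \log M\Big).
$$
The order relations below hold for all large $n$, uniformly in $M$.

### 3.1 The population-average inferences

**Proposition 1.** *The kernel component has $d_\zeta\sim\log n/\log\log n$, and condition (C2) of Theorem 2 holds with a fixed $\kappa$ for large $n$. For $T=\mu(t)$ we have $s=0$ and the following.*

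*(a) If the linear random effect is present and $w\in\operatorname{span}(f_k)$, then $\omega\ge\phi_b^{1/2}|w(t)|$.*

*(b) If it is absent and every $f_k\in\mathcal H$, then $\omega\asymp\ell^{-1/2}$.*

*(c) If it is absent and $\operatorname{span}(f_k)$ contains the constants, as it does for B-splines, then $\ell^{-1/2}(\log n)^{-1/4}\lesssim\omega\lesssim\ell^{-1/2}$.*

Part (a) covers the working model in the simulations of Cao et al., which has a random slope and a cubic spline mean. Wherever $w(t)\neq0$, no amount of data makes an honest interval for $\mu(t)$ shrink in that model.

In part (b), if $n$ is at most a power of $M$, the length is of order $(\log\log n/\log n)^{1/2}$, and further subjects do not improve this order. Moreover $\operatorname{tr}R_\zeta\le\log|I+\phi_\varepsilon^{-1}K_\zeta|$, which is the regret term used to prove information consistency (Seeger et al., 2008; Cao et al., 2017). A small regret term therefore forces long intervals in this setting.

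### 3.2 The subject-specific inferences

**Proposition 2.** *(a) Let $T$ be the random effect $\tau_{M+1}(t)$. Then $s+\omega\ge\phi_b^{1/2}|w(t)|$ in the setting of Proposition 1(a), and $s+\omega\asymp\ell^{-1/2}$ in that of Proposition 1(b).*

*(b) Let $T$ be the conditional mean or a new response at $t$. Suppose that every $f_k$ lies in $\mathcal H$, or in $\mathcal H+\operatorname{span}(w)$ when the linear random effect is present. Then $s+\omega\asymp s$.*

Under these assumptions, honesty costs only a constant factor when we predict a subject's curve. It is expensive when we split that curve into a marginal mean and a random effect.

## 4 Inference methods

### 4.1 Parameter region

Given $(\beta,\psi)$, write $e=z-A\beta$ for $z\in\mathbb R^n$. The *test cones* of $(\beta,\psi)$ are the sets
$$
\mathcal K=\Big\{z:\ b^\top A^\top\Sigma(\psi')^{-1}e\ge x\,\{e^\top\Sigma(\psi')^{-1}e\}^{1/2},\quad e^\top\Sigma(\psi)^{-1}e\le x'\,e^\top\Sigma(\psi')^{-1}e\Big\}, \tag{4}
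$$
where $b\in\mathbb R^p$, $\psi'\in(0,\infty)^q$ and $x,x'\ge0$. Each is a cone with apex $A\beta$, so $P_{\beta,\psi,H}(\mathcal K)$ does not depend on $H$. We denote it by $P_{\beta,\psi}(\mathcal K)$.

Contamination can lower the probability of a set by a factor of $1-\epsilon$ at most. We therefore keep a parameter if none of its cones contains too few curves. Let $\widehat P$ be the empirical law of $y_1,\dots,y_M$, and put
$$
u^2=\{(2p+2q+2)\log(600nM)+\log(8M)\}/M,
$$
$$
\mathcal S=\Big\{(\beta,\psi):\ \{(1-\epsilon)P_{\beta,\psi}(\mathcal K)\}^{1/2}\le\widehat P(\mathcal K)^{1/2}+2u\ \text{ for all its test cones }\mathcal K\Big\}.
$$

### 4.2 Prediction

Let $t_n^*$ be the $1-\alpha/4$ quantile of Student's distribution with $n$ degrees of freedom. Define $\widehat J$ as the smallest interval containing
$$
\widehat T_{\beta,\psi}\pm t_n^*\,s_\psi\big\{(y-A\beta)^\top\Sigma(\psi)^{-1}(y-A\beta)/n\big\}^{1/2} \tag{5}
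$$
for all $(\beta,\psi)\in\mathcal S$. For the marginal mean, it is the interval spanned by the values of $a_0^\top\beta$ on $\mathcal S$. Rescaling $\psi$ changes neither (5) nor membership in $\mathcal S$.

### 4.3 Optimal length

**Theorem 1.** *For every $\eta>0$ there is $c>0$, depending only on $\epsilon,\eta,q$ and $H_0$, such that every honest interval satisfies*
$$
\Pr\nolimits_0\{|J|\ge c(s+\omega)\}\ge1-2\alpha-\eta-2/M.
$$
*If $H_0$ is the mixing distribution of an N, T, SL or CN process, it suffices that $J$ be honest at $H_0$.*

**Theorem 2.** *The interval $\widehat J$ is honest whenever $M\ge2/\alpha$. Suppose in addition that*

**(C1)** *$p\log n\le M^{1/2}$;*

**(C2)** *for some $\kappa>0$, $\operatorname{tr}\{(\sum_jx_jR_j)^2\}\ge\kappa\sum_jd_jx_j^2$ for all $x\in\mathbb R^q$.*

*Then for every $\eta>0$ there are $C$ and $M_0$, depending only on $\alpha,\eta,q,\kappa$ and $H_0$, such that*
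$$
\Pr\nolimits_0\{|\widehat J|\le C(s+\omega)\}\ge1-\eta\qquad\text{for }M\ge M_0.
$$

Condition (C2) says that the Gaussian Fisher information for $\log\psi$ in one curve is at least a constant multiple of $\operatorname{diag}(d_j)$. It excludes components that nearly duplicate one another or are nearly invisible. The interval $\widehat J$ does not depend on $\kappa$ or $H_0$.

The variance ratios are known when $q=1$. In that case we can also determine the constant.

**Theorem 3.** *Let $T=a^\top\beta$ with $a\neq0$, and consider intervals based on $y_1,\dots,y_M$. Fix $H_0$, and let $c_H>0$ solve*
$$
\int e^{-c_H\sqrt r}\,dH_0(r)=1-\epsilon .
$$
*Put $\sigma^2=a^\top(A^\top\Sigma_0^{-1}A)^{-1}a$ and*
$$
L^*=\frac{2\,c_H\,\sigma}{\sqrt{n\,(1-M^{-2/n})}}.
$$
*Let $n,M\to\infty$ and fix $\eta>0$.*

*(a) For any $q$, every sequence of honest intervals has $\liminf\Pr_0\{|J|\ge(1-\eta)L^*\}\ge1-2\alpha$.*

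*(b) If $q=1$ and $p\log n=M^{o(1)}$, then $\Pr_0\{|\widehat J|\le(1+\eta)L^*\}\to1$.*

The denominator of $L^*$ is asymptotic to $\sqrt n$ when $n\ll\log M$, and to $\sqrt{2\log M}$ when $n\gg\log M$. The tails enter only through $c_H$, which equals $-\log(1-\epsilon)$ for the Gaussian process. The level $\alpha$ does not enter $L^*$.

## 5 Concluding remarks and discussion

A shift of the mean can be hidden by slightly shrinking the variance components and letting the contamination fill in the missing mass. A component with few effective degrees of freedom can be shrunk the most. This explains why one linear random effect is enough to stop the intervals from shrinking, and why a very smooth kernel is nearly as harmful.

The least favourable contamination consists of ordinary-looking curves. Our bounds therefore do not contradict the coverage that Cao et al. observed under particular gross outliers. They limit what any improvement of their intervals can guarantee.

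Both lower bounds remain true when the kernel parameter $\theta$ is unknown, since honesty is then a stronger requirement. We have not proved the upper bound in that case, nor treated unbalanced designs, nor found the exact constant for $q>1$. Finally, $\widehat J$ serves to show that the bounds are sharp. We give no efficient algorithm for it, and its constants are not tuned for small $M$.

## Supplementary material

In S1–S4 we transform the data so that $\beta_0=0$ and $\Sigma_0=I$. Then $K_j=R_j$, $\sum_jR_j=I$ and $\Gamma\preceq I$. Write $L=\log M$, $\delta=A\beta$ and $|\delta|_\Gamma^2=\delta^\top\Gamma^{-1}\delta$. Note that
$$
\omega=\max\{a^\top\beta:|A\beta|_\Gamma\le1\},\qquad |\delta|\le|\delta|_\Gamma. \tag{6}
$$
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### S1 Three lemmas

The first lemma is the masking argument used by Luo and Gao (2024).

**Lemma 1.** *If $P(B)\le P_0(B)/(1-\epsilon)+\iota$ for all Borel sets $B$, then for some $Q$ the law $(1-\epsilon)P+\epsilon Q$ is within $\iota$ of $P_0$ in total variation.*

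*Proof.* Let $g$ be the density of $P_0-(1-\epsilon)P$. Then $\int g=\epsilon$ and $\int g_-\le\iota$. Give $Q$ the density $g_+/\int g_+$. Since $\int g_+\ge\epsilon$, the density of $(1-\epsilon)P+\epsilon Q-P_0$ is at most $g_-$. ∎

The second is the standard conversion of a Rényi divergence bound (Mironov, 2017), written out for normal laws.

**Lemma 2.** *Let $0\preceq D\prec I$ and $\xi,\Lambda,r>0$. For all $B$,*
$$
N\big(\delta,(I-D)/r\big)(B)\le e^{g}\,N(0,I/r)(B)+e^{-\Lambda},
$$
*where*
$$
g=\frac{1+\xi}{2}\,r\,\delta^\top(I+\xi D)^{-1}\delta-\frac12\log|I-D|+\frac1\xi\Big(\Lambda-\frac12\log|I+\xi D|\Big).
$$

*Proof.* Let $Z$ be the likelihood ratio of the first law to the second. Diagonalizing $D$ and completing the square gives, under the first law,
$$
\mathrm E Z^\xi=|I-D|^{-\xi/2}\,|I+\xi D|^{-1/2}\exp\{\tfrac12\xi(1+\xi)\,r\,\delta^\top(I+\xi D)^{-1}\delta\}=e^{\xi g-\Lambda}.
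$$
By Markov's inequality, $Z>e^g$ has probability at most $e^{-\Lambda}$. Split $B$ according to this event. ∎

**Lemma 3.** *Let $\pi_0=N(0,I)$, and let $\mathcal C$ be a cone with apex $0$ contained in $\{z:\delta^\top z\ge x|z|/\sqrt n\}$, where $x\ge0$. Then*
$$
P_0(\delta+\mathcal C)\le\pi_0(\mathcal C)\;\mathrm E\exp\{-x(r\chi_n^2/n)^{1/2}\},
$$
*where $r\sim H_0$ and $\chi_n^2$ are independent.*

*Proof.* Given $r$, the probability is $\int_{\mathcal C}\exp(-\sqrt r\,\delta^\top z-r|\delta|^2/2)\,d\pi_0(z)$. The integrand is at most $\exp(-x\sqrt r\,|z|/\sqrt n)$. Under $\pi_0$, the length and direction of $z$ are independent. ∎

### S2 Proof of Theorem 1

Suppose first that $\omega>0$, and let $\gamma\in(0,1/2]$. By (6), choose $\beta_1$ with $|A\beta_1|_\Gamma=\gamma$ and $a^\top\beta_1=\gamma\omega$. Put $\psi_{1j}=(1-\gamma/d_j)\psi_{0j}$ if $d_j\le L$, and $\psi_{1j}=\psi_{0j}$ otherwise. Then
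$$
\Sigma(\psi_1)=I-D,\qquad D=\gamma\sum_{j:\,d_j\le L}R_j/d_j\preceq I/2.
$$
Apply Lemma 2 with $\xi=L/\gamma\ge1$ and $\Lambda=2L$. We have $I+\xi D\succeq L\Gamma$ and $-\frac12\log|I-D|\le\operatorname{tr}D\le q\gamma$. Hence $g\le\gamma(r+q+2)$.

Integrate the resulting inequality against $dH_1(r)\propto e^{-\gamma r}dH_0(r)$. For $P_1=P_{\beta_1,\psi_1,H_1}$ this gives
$$
P_1(B)\le\frac{e^{\gamma(q+2)}}{\int e^{-\gamma r}dH_0(r)}\,P_0(B)+M^{-2}. \tag{7}
$$
For the T process, $H_1$ is a rescaling of $H_0$. The same law of $(y,T)$ is therefore obtained from $H_0$ and $(1+2\gamma/\nu)\psi_1$. For N, SL and CN we have $r\le1$, and we take $H_1=H_0$ instead, which gives (7) with the factor $e^{\gamma(q+3)}$. In these four cases the alternative thus has mixing distribution $H_0$.

In every case the factor tends to one as $\gamma\to0$. Fix $\gamma$ so that it is at most $1/\{1-\min(\epsilon,\eta/4)\}$. Then $P_1$ is within $\eta/4+M^{-2}$ of $P_0$ in total variation. By Lemma 1, some contamination of $P_1$ is within $M^{-2}$ of $P_0$. Under this contaminated alternative, the law of $(y_1,\dots,y_M,y)$ is within $\eta/4+2/M$ of its law under $\Pr_0$.

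Given $r$, the variable $T-\lambda^\top y$ is $N(0,s^2/r)$ under $\Pr_0$. Under $(\beta_1,\psi_1,H_1)$ it is normal with mean $\gamma\omega$ and variance at most $s^2/r$, because $\psi_1\le\psi_0$ coordinatewise. Choose $K$ such that $|N(0,1)|>K\sqrt r$ has probability at most $\eta/4$ under both $H_0$ and $H_1$.

By honesty, $J$ meets $\lambda^\top y+[-Ks,Ks]$ with $\Pr_0$-probability at least $1-\alpha-\eta/4$. It meets $\lambda^\top y+\gamma\omega+[-Ks,Ks]$ with at least the same probability under the alternative. Transferring the second event to $\Pr_0$ gives
$$
\Pr\nolimits_0(|J|\ge\gamma\omega-2Ks)\ge1-2\alpha-\eta-2/M.
$$
This proves the theorem when $\omega>0$ and $\gamma\omega\ge4Ks$.

The case $s=\omega=0$ is trivial. In the remaining case $s>0$ and $\omega<4Ks/\gamma$. By (2),
$$
\Pr\nolimits_0(T\in J,\ |J|\le c's)\le\mathrm E\min(1,c'\sqrt r)\le\eta
$$
for small $c'$. Hence $|J|>c's$ with probability at least $1-\alpha-\eta$, which suffices. ∎

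### S3 Proof of Theorem 2

**Step 1: honesty.** We use two known results.

- Any $N$ real polynomials of degree at most $d$ in $k$ variables realize at most $(8\mathrm edN)^k$ sign vectors (Warren, 1968; Goldberg and Jerrum, 1995).
- Suppose that a class of sets picks out at most $\Pi$ subsets of any $2M$ points, and put $v^2=\log(4\Pi/\iota)/M$. For a sample of size $M$ from $P$, each of the bounds $P-\widehat P\le2vP^{1/2}$ and $\widehat P-P\le2v\widehat P^{1/2}$ holds over the whole class with probability at least $1-\iota$ (Cortes et al., 2013).

Clear denominators in (4) and square the first inequality. Membership of a given point is then decided by the signs of three polynomials of degree at most $2n+3\le4n$ in $(\beta,\psi,b,\psi',x,x')$. So the class of all test cones has $\Pi\le(600nM)^{2p+2q+2}$. Taking $\iota=1/(2M)$, we find that with probability at least $1-1/M$,
$$
|\widehat P(\mathcal K)^{1/2}-P(\mathcal K)^{1/2}|\le2u\quad\text{for all test cones }\mathcal K. \tag{8}
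$$

Under contamination $P\ge(1-\epsilon)P_{\beta,\psi,H}$, so (8) puts the true parameter in $\mathcal S$. At the true parameter, (5) covers $T$ with probability at least $1-\alpha/2$. Indeed, by (2) the corresponding pivot has Student's distribution for every $r$, unless $s_\psi=0$, in which case $T=\widehat T_{\beta,\psi}$. This proves honesty.

For the rest of the proof we work under $\Pr_0$, on the event (8). Every test cone of a member of $\mathcal S$ then satisfies
$$
\{(1-\epsilon)P_{\beta,\psi}(\mathcal K)\}^{1/2}\le P_0(\mathcal K)^{1/2}+4u. \tag{9}
$$
By (C1), $u^2=O(M^{-1/2}\log M)$. Hence, for fixed $c>0$ and large $M$, a parameter is excluded from $\mathcal S$ if it has a test cone with
$$
P_{\beta,\psi}(\mathcal K)\ge cM^{-1/4},\qquad P_0(\mathcal K)\le P_{\beta,\psi}(\mathcal K)/4. \tag{10}
$$

**Step 2: the variance components.** Let $(\beta,\psi)\in\mathcal S$, with $\psi$ rescaled so that $\Sigma=\Sigma(\psi)$ has determinant one. Put $\pi=N(0,\Sigma)$ and
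$$
\rho(z)=(z^\top\Sigma^{-1}z/|z|^2)^{-n/2}.
$$
This is the angular Gaussian density (Tyler, 1987), so $\pi(\mathcal C)=\int_{\mathcal C}\rho\,d\pi_0$ for every cone $\mathcal C$ with apex $0$. Let
$$
\mathcal C(x,c)=\{z:\delta^\top z\ge x|z|/\sqrt n,\ \rho(z)\ge c\}.
$$
Apart from its apex, $\delta+\mathcal C(x,c)$ is a test cone, with $b=\beta$ and $\psi'=\psi_0$. Its $P_{\beta,\psi}$-probability is $\pi(\mathcal C(x,c))$.

Suppose that $\pi(\rho\ge4)\ge1/4$. By symmetry $\mathcal C=\mathcal C(0,4)$ has $\pi(\mathcal C)\ge1/8$, and Lemma 3 gives $P_0(\delta+\mathcal C)\le\pi_0(\mathcal C)\le\pi(\mathcal C)/4$. This is (10), a contradiction. Hence $\pi(\rho<4)\ge3/4$.

For positive definite $B$, integration in polar coordinates gives $|B|^{-1/2}=\int(z^\top Bz/|z|^2)^{-n/2}d\pi_0$. Take $B=(I+\Sigma^{-1})/2$, and let $\sigma_i$ be the eigenvalues of $\Sigma$. Then
$$
\prod_i\cosh(\tfrac12\log\sigma_i)^{-1/2}=|B|^{-1/2}\ge\int\min(1,\rho)\,d\pi_0\ge\tfrac14\pi(\rho<4)\ge\tfrac3{16}.
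$$
It follows that $\sum_i(\log\sigma_i)^2$ is bounded by an absolute constant.

Write $\Delta=\Sigma-I=\sum_jx_jR_j$, where $x_j=\psi_j/\psi_{0j}-1$, and $U=\Sigma^{-1}-I$. Since $\operatorname{tr}U=\sum_i(\sigma_i^{-1}-1+\log\sigma_i)$, we obtain
$$
\|\Delta\|_F,\quad\|U\|_F,\quad\|\Sigma^{-1}\|,\quad\operatorname{tr}U,\quad\sum_jd_jx_j^2\ \le\ C. \tag{11}
$$
The last bound uses (C2).

**Step 3: the mean.** Let $\delta\ne0$. We seek a cone far out in the direction $\delta$ on which $\rho$ stays bounded below. To find it, we shift $\pi_0$ and correct its covariance, so that the expectation of every $z^\top R_jz$ is unchanged.

Let $\gamma\le\min(\kappa,1/16)$ be a small constant depending only on $q$ and $\kappa$. Put
$$
m=\sqrt\gamma\,\Gamma^{-1}\delta/|\delta|_\Gamma,\qquad g_j=m^\top R_jm.
$$
Then $\sum_jg_j/\ell_j=m^\top\Gamma m=\gamma$, so
$$
g_j\le\gamma d_j,\qquad |m|^2=\sum_jg_j\le\gamma\min(n,L),\qquad\delta^\top m=\sqrt\gamma\,|\delta|_\Gamma. \tag{12}
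$$
Let $F_{jk}=\operatorname{tr}(R_jR_k)$, $h=F^{-1}g$ and $D=\sum_jh_jR_j$. Then $\operatorname{tr}(DR_j)=g_j$ for all $j$, and hence
$$
\operatorname{tr}(D\Delta)=m^\top\Delta m. \tag{13}
$$
By (C2) and (12),
$$
\|D\|_F^2=g^\top F^{-1}g\le\kappa^{-1}\sum_jg_j^2/d_j\le\gamma^2L/\kappa\le\gamma L.
$$
The matrix $(F_{jk}/d_j)$ has entries in $[0,1]$, and its determinant is at least $\kappa^q$ by (C2). It maps $h$ to $(g_j/d_j)$, so Cramer's rule gives $|h_j|\le q!\,\kappa^{-q}\gamma$. Since $\sum_jR_j=I$, we have $\|D\|\le\max_j|h_j|\le1/2$ for small $\gamma$.

Let $\pi^*=N(m,I-D)$. Its Kullback–Leibler divergence from $\pi_0$ is
$$
\mathrm{KL}=\tfrac12\{|m|^2-\operatorname{tr}D-\log|I-D|\}\le\tfrac12(|m|^2+\|D\|_F^2)\le\gamma L. \tag{14}
$$
For a unit vector $v$, two applications of the Cauchy–Schwarz inequality give
$$
|v^\top\Delta m|\le\sum_j|x_j|(v^\top R_jv)^{1/2}g_j^{1/2}\le\Big(\sum_jx_j^2g_j\Big)^{1/2}.
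$$
By (11) and (12), $|\Delta m|\le C$, and so $|Um|=|\Sigma^{-1}\Delta m|\le C$.

Now $U=-\Delta+\Delta\Sigma^{-1}\Delta$. Under $\pi^*$, the terms linear in $\Delta$ cancel by (13), leaving
$$
\mathrm E(z^\top Uz)=\operatorname{tr}U+m^\top\Delta\Sigma^{-1}\Delta m-\operatorname{tr}(D\Delta\Sigma^{-1}\Delta)\le C.
$$
Also $\operatorname{Var}(z^\top Uz)\le C(\|U\|_F^2+|Um|^2)\le C$.

For suitable constants $C_1,c_1>0$, we therefore have the following under $\pi^*$.

- $z^\top Uz\le C_1$ with probability at least $7/8$, by Chebyshev's inequality.
- $c_1\le|z|^2/n\le1/c_1$ with probability at least $7/8$. The upper bound follows from $\mathrm E|z|^2\le2n$. For the lower bound, Anderson's inequality gives $\pi^*(|z|^2<c_1n)\le\Pr(\chi_n^2<2c_1n)$, which tends to zero with $c_1$, uniformly in $n$.
- $\delta^\top z\ge\delta^\top m$ with probability $1/2$.

When all three events occur, $z$ lies in $\mathcal C=\mathcal C(x,c_2)$, where
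$$
x=(c_1\gamma)^{1/2}|\delta|_\Gamma,\qquad c_2=\exp\{-C_1/(2c_1)\}.
$$
Thus $\pi^*(\mathcal C)\ge1/4$. The data processing inequality gives $\pi^*(\mathcal C)\log\{1/\pi_0(\mathcal C)\}\le\mathrm{KL}+\log2$. With (14), this yields
$$
\pi(\mathcal C)\ge c_2\,\pi_0(\mathcal C)\ge c_2M^{-1/4}/16.
$$
By Lemma 3,
$$
P_0(\delta+\mathcal C)\le c_2^{-1}\pi(\mathcal C)\,\mathrm E\exp\{-x(r\chi_n^2/n)^{1/2}\}.
$$
The expectation tends to zero as $x\to\infty$, uniformly in $n$. So (10) holds once $|\delta|_\Gamma$ exceeds a constant depending on $q$, $\kappa$ and $H_0$. Every member of $\mathcal S$ therefore has
$$
|\delta|\le|\delta|_\Gamma\le C,\qquad|a^\top\beta|\le C\omega. \tag{15}
$$

**Step 4: the length.** At $\psi_0$ and $r=1$, let $e_j$ be the contribution of component $j$ to $\operatorname{Cov}(y,\tau-\lambda^\top y)$. Let $s_j^2$ be its contribution to $\operatorname{Var}(\tau-\lambda^\top y)$. Then $\sum_je_j=0$ and $\sum_js_j^2=s^2$, and $|e_j|\le s_j$ by the Cauchy–Schwarz inequality and $R_j\preceq I$. Consequently
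$$
\lambda_\psi-\lambda=\Sigma^{-1}\sum_jx_je_j,\qquad s_\psi^2\le\sum_j(1+x_j)s_j^2\le Cs^2.
$$
Let $\mathcal X$ be the set of vectors $(x_1,\dots,x_q)$ arising from normalized $\psi$ that satisfy (11). It is non-random, bounded and contains $0$. On $\mathcal X$, the vector $\lambda_\psi-\lambda$ is a $Cs$-Lipschitz function that vanishes at $0$. The Sudakov–Fernique inequality, with the comparison process $Cs\sum_jx_jz_j'$ for standard normal $z_j'$, gives
$$
\mathrm E\sup_{\mathcal X}|(\lambda_\psi-\lambda)^\top z|\le Cs,\qquad z\sim\pi_0.
$$
The centre of (5) satisfies
$$
\widehat T_{\beta,\psi}-\lambda^\top y=a^\top\beta+(\lambda_\psi-\lambda)^\top(y-\delta),
$$
and its half-width is at most $Cs(|y|+|\delta|)/\sqrt n$. Since $y=z/\sqrt r$, the theorem follows from (15), Markov's inequality and the tightness of $r^{-1/2}$. ∎

### S4 Proof of Theorem 3

Put $X=\{n(1-M^{-2/n})\}^{1/2}$. Then $X^2\asymp\min(n,L)\to\infty$.

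**(a)** Fix $c\in(0,c_H)$ and $\vartheta>1$ with $\vartheta c<c_H$. Choose a compact set $\mathcal R\subset(0,\infty)$ with
$$
\int_{\mathcal R}e^{-\vartheta c\sqrt r}\,dH_0(r)\ge1-\epsilon.
$$
For either sign, choose $\beta$ with $|\delta|=c/X$ and $a^\top\beta=\pm c\sigma/X$. Let $\Lambda=\vartheta L$, $S=e^{2\Lambda/n}$ and $Y^2=n(1-1/S)$. By concavity, $X^2\le Y^2\le\vartheta X^2$.

For $r\in\mathcal R$ put $h=c\sqrt r/X$, and apply Lemma 2 with
$$
\xi=SY/h,\qquad D=b(r)I,\qquad b(r)=hY/n.
$$
Both $h$ and $b(r)$ tend to zero uniformly on $\mathcal R$. Since $1+\xi b(r)=S$, the last term of $g$ vanishes. For large $n$ and $M$, uniformly on $\mathcal R$,
$$
g=\frac{h^2}{2S}+\frac{hY}2-\frac n2\log\{1-b(r)\}=\{1+o(1)\}hY\le\vartheta c\sqrt r.
$$
Draw $r$ from the law proportional to $e^{-\vartheta c\sqrt r}dH_0(r)$ on $\mathcal R$, and let $H_1$ be the law of $r/\{1-b(r)\}$. Integration gives
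$$
P_{\beta,\psi_0,H_1}(B)\le P_0(B)/(1-\epsilon)+M^{-\vartheta}.
$$
By Lemma 1 and honesty, $J$ contains each of the two points $\pm c\sigma/X$ with $\Pr_0$-probability at least $1-\alpha-M^{1-\vartheta}$. Taking $c$ close to $c_H$ proves (a).

**(b)** Fix $c>c_H$ and $c_H/c<\vartheta<\vartheta'<1$. For any $\beta$ with $|\delta|\ge c/X$, let
$$
\mathcal C=\{z:\delta^\top z\ge\vartheta X|\delta||z|/\sqrt n\}.
$$
Since $q=1$, the set $\delta+\mathcal C$ is a test cone of $(\beta,\psi)$ for every $\psi$, with probability $\pi_0(\mathcal C)$.

One coordinate of a uniform unit vector has density $k_n(1-v^2)^{(n-3)/2}$, where $k_n\sim(n/2\pi)^{1/2}$. Integrating from $\vartheta X/\sqrt n$ to $\vartheta'X/\sqrt n$ gives, eventually,
$$
\pi_0(\mathcal C)\ge\frac{k_n(\vartheta'-\vartheta)X}{\sqrt n}\big(1-\vartheta'^2+\vartheta'^2M^{-2/n}\big)^{n/2}\ge M^{-\vartheta'^2}.
$$
The last step uses $X\to\infty$ and the weighted arithmetic–geometric mean inequality. As $u^2=M^{-1+o(1)}$, we have $u^2=o\{\pi_0(\mathcal C)\}$.

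By Lemma 3,
$$
\frac{P_0(\delta+\mathcal C)}{\pi_0(\mathcal C)}\le\mathrm E\exp\{-\vartheta c(r\chi_n^2/n)^{1/2}\}\longrightarrow\int e^{-\vartheta c\sqrt r}dH_0(r)<1-\epsilon.
$$
So (9) fails for all such $\beta$ simultaneously. On the event (8), every member of $\mathcal S$ then has $|\delta|<c/X$, and hence $|a^\top\beta|\le c\sigma/X$. Taking $c$ close to $c_H$ proves (b). ∎

### S5 Proofs of Propositions 1 and 2

We return to the original coordinates. Write $K_\zeta=v_0C_n$, and let $\mathbf g$ be the vector of values of a function $g$ on the design.

**Effective degrees of freedom.** Estimates of this kind for the squared exponential kernel are known; see Janz et al. (2026). We include a proof for our design. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the eigenvalues of $C_n$. We have
$$
C_n=\sum_{l\ge0}\frac{\theta^l}{l!}\,\mathbf g_l\mathbf g_l^\top,\qquad g_l(t)=t^le^{-\theta t^2/2}.
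$$
Truncating the series after $k$ terms gives $\sum_{j>k}\varsigma_j\le ne^\theta\theta^k/k!$.

For $k\le n$, the design contains $\lfloor n/k\rfloor$ disjoint equally spaced subgrids of $k$ points, each with spacing at least $1/k$. On a subgrid, the absolute coefficients of the $j$th Lagrange polynomial sum to at most
$$
\frac{(2k)^{k-1}}{j!\,(k-1-j)!}\le(4\mathrm e)^k,\qquad 0\le j<k.
$$
So the Gram matrix of $1,t,\dots,t^{k-1}$ on the design has smallest eigenvalue at least $\lfloor n/k\rfloor/\{k(4\mathrm e)^{2k}\}$. The first $k$ terms of the series then give $\varsigma_k\ge nc^k/k!$, with $c$ depending only on $\theta$.

Let $k_\pm=\lceil(1\pm\eta)\log n/\log\log n\rceil$ for fixed $\eta\in(0,1)$. By Stirling's formula, $\varsigma_{k_-}\to\infty$ and $\sum_{j>k_+}\varsigma_j\to0$. Without the linear random effect, $R_\zeta$ has eigenvalues $v_0\varsigma_j/(v_0\varsigma_j+\phi_\varepsilon)$. Therefore
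$$
\operatorname{tr}R_\zeta\sim\operatorname{tr}R_\zeta^2\sim\log n/\log\log n.
$$
Adding the linear random effect changes $K_\zeta^{1/2}\Sigma_0^{-1}K_\zeta^{1/2}$ by a matrix of rank one. By interlacing, each trace changes by at most one.

**Condition (C2).** Since $\|\Sigma_0\|\le Cn$, the rank-one matrix $R_b$ has trace between a positive constant and one. The $R_j$ sum to $I$, so the error component has $\operatorname{tr}R_\varepsilon\sim\operatorname{tr}R_\varepsilon^2\sim n$. The diagonal entries of the matrix $\{\operatorname{tr}(R_jR_k)/(d_jd_k)^{1/2}\}$ are thus bounded away from zero. Its other entries tend to zero, because $\operatorname{tr}(R_jR_k)\le\min(d_j,d_k)$ and the $d_j$ have different orders. This proves (C2).

**Proposition 1(a).** Write $w=f^\top\beta_w$. Since $\ell_b=1$, we have $\Gamma\succeq\phi_b\mathbf w\mathbf w^\top$, so $\mathbf w^\top\Gamma^{-1}\mathbf w\le1/\phi_b$. By the first formula in (6), for any target,
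$$
\omega\ge\phi_b^{1/2}|a^\top\beta_w|. \tag{16}
$$
For $T=\mu(t)$ we have $a=f(t)$, so $a^\top\beta_w=w(t)$.

**Proposition 1(b).** For large $n$ we have $\ell_\varepsilon\ge\ell_\zeta\asymp\ell$, and hence $v_0C_n/\ell_\zeta\preceq\Gamma\preceq\Sigma_0/\ell_\zeta$. Since $A^\top A/n$ has a positive definite limit, $A^\top\Sigma_0^{-1}A\succeq cI$. This gives $\omega\lesssim|a|\ell^{-1/2}$. If every $f_k\in\mathcal H$, the inequality $\mathbf g^\top C_n^{-1}\mathbf g\le\|g\|_{\mathcal H}^2$ gives $A^\top C_n^{-1}A\preceq CI$. Then, for any target,
$$
\omega\asymp|a|\,\ell^{-1/2}. \tag{17}
$$

**Proposition 1(c).** The upper bound has just been proved. For the lower bound, let
$$
g(t)=(\theta/2\pi)^{1/2}\int_{-R}^Re^{-\theta(t-v)^2/2}\,dv.
$$
Then $\|g\|_{\mathcal H}^2\le2R(\theta/2\pi)^{1/2}$, and $|1-g|\le1/n$ on $[-1,1]$ for some $R=O(\sqrt{\log n})$. Splitting $\mathbf 1=\mathbf g+(\mathbf 1-\mathbf g)$ between the two terms of $\Gamma$ gives
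$$
\mathbf 1^\top\Gamma^{-1}\mathbf 1\le\ell_\zeta\|g\|_{\mathcal H}^2/v_0+\ell_\varepsilon|\mathbf 1-\mathbf g|^2/\phi_\varepsilon\lesssim\ell\sqrt{\log n}.
$$
Apply the first formula in (6) to a constant mean. ∎

**Proposition 2.** For each subject-specific target, $s^2$ is at least the contribution of any one component to the prediction error. Hence, for $g\in\mathcal H$,
$$
\phi_b^{1/2}|w(t)-\lambda^\top\mathbf w|\le s,\qquad v_0^{1/2}|g(t)-\lambda^\top\mathbf g|\le s\|g\|_{\mathcal H}. \tag{18}
$$
The first bound applies when the linear random effect is present, and the second uses the reproducing property.

For the random effect, $a=-A^\top\lambda$. In the setting of Proposition 1(a), (16) reads $\omega\ge\phi_b^{1/2}|\lambda^\top\mathbf w|$. Adding the first bound in (18) gives the claim.

In the setting of Proposition 1(b), averaging the $\lceil n^{2/3}\rceil$ residuals nearest to $t$ predicts $\zeta(t)$ with variance $O(n^{-2/3})$. So $s=O(n^{-1/3})=o(\ell^{-1/2})$. By (18), $a\to-f(t)$, and (17) completes part (a).

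In part (b), $a=f(t)-A^\top\lambda$, so $|a|\le Cs$ by (18). Since $\Gamma\preceq\Sigma_0$ and $A^\top\Sigma_0^{-1}A\succeq cI$, we obtain $\omega\le C|a|\le Cs$. ∎
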